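\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Barb\u{a}lat's Lemma for sliding windows]{Barb\u{a}lat's Lemma for sliding windows,\\ with rates of optimal order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Barb\u{a}lat's Lemma derives $f(t)\to0$ from uniform continuity and the convergence of the improper integral, and Farkas and Wegner estimated $|f(t)|$ by the tail of that integral. In this note the integral may diverge. We prescribe only a modulus of continuity and bounds, nonincreasing in $t$, for the integrals over $[t,t+h]$, where $h$ runs through an arbitrary nonempty set of lengths. For all such data we determine the largest possible value of $|f(t)|$ up to the factor $24$. For a nonzero modulus we also characterize the data that force convergence to zero. For $k\ge2$ badly approximable lengths we then find the exact order of the best estimate when the window integrals are measured in $L^p$ and $f'$ in $L^q$, where $1\le p\le\infty$ and $1<q\le\infty$. As a sample consequence, a Lipschitz function whose integrals over $[t,t+1]$ and $[t,t+\sqrt2]$ are $O(t^{-\beta})$ is $O(t^{-\beta/3})$ if $0<\beta\le3$ and $O(t^{-(\beta-1)/2})$ if $\beta\ge3$. Neither rate can be improved.
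\end{abstract}

\maketitle

\section{A two-sided form of Barb\u{a}lat's Lemma}\label{S1}

Barb\u{a}lat's Lemma of 1959 \cite{Barbalat} says that a uniformly continuous function on $[0,\infty)$ with convergent improper integral tends to zero. Farkas and Wegner \cite[Lemma 3 and Theorem 8]{FW} turned it into an inequality: if $f$ has modulus of continuity $\omega$ and $S(t)=\sup_{s\ge t}|\int_t^sf(\tau)\dd\tau|$, then
\begin{equation}\label{FW}
\begin{aligned}
|f(t)|&\le S(t)^{1/2}+\omega\bigl(S(t)^{1/2}\bigr),\\
|f(t)|&\le(1+c)S(t)^{\alpha/(1+\alpha)}\quad\text{if }\omega(h)=ch^\alpha,\ 0<\alpha\le1.
\end{aligned}
\end{equation}
To use \eqref{FW} one has to control the \emph{window integrals}
$$I_hf(t)=\int_t^{t+h}f(\tau)\dd\tau$$
for all lengths $h$, and uniformly in $h$. We remove both requirements and determine the order of the best estimate that remains.

Let $(E,|\cdot|)$ be a nonzero Banach space. A \emph{modulus} is a continuous, nondecreasing, subadditive function $\omega\colon[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. The least modulus of continuity of any uniformly continuous function on $[0,\infty)$ is of this kind. A \emph{tolerance} is a function $\eps\colon[0,\infty)\times(0,\infty)\to[0,\infty]$ that is nonincreasing in the first variable and not identically $\infty$. The value $\infty$ marks the windows about which nothing is known. Let $\B(\eps,\omega)$ be the set of all $f\colon[0,\infty)\to E$ with
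$$|f(t+h)-f(t)|\le\omega(h)\quad\text{and}\quad|I_hf(t)|\le\eps(t,h)\qquad(t\ge0,\ h>0).$$
A \emph{chain} from $x$ to $y$ is a finite sequence $x=x_0,\dots,x_N=y$ in $[0,\infty)$ in which consecutive points differ. Its \emph{cost} is $\sum_{i<N}\eps(\min\{x_i,x_{i+1}\},|x_{i+1}-x_i|)$. We write $d(x,y)\in[0,\infty]$ for the infimum of these costs, so that $d(x,x)=0$, and put
\begin{equation}\label{rho}
\rho(t)=\inf_{t\le x<y}\ \frac1{y-x}\Bigl(d(x,y)+\int_x^y\omega(\tau-t)\dd\tau\Bigr).
\end{equation}
This number is finite, since for some $h$ we have $\eps(x,h)<\infty$ for all large $x$.

\begin{thm}\label{T1}
For every tolerance $\eps$, every modulus $\omega$ and every $t\ge0$,
$$\frac{\rho(t)}{24}\le\sup_{f\in\B(\eps,\omega)}|f(t)|\le\rho(t).$$
Moreover, given $\psi\colon[0,\infty)\to(0,\infty)$, each $f\in\B(\eps,\omega)$ satisfies $|f(t)|=O(\psi(t))$ for $t\to\infty$ if and only if $\rho(t)=O(\psi(t))$.
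\end{thm}

The versions of the lemma collected by Sun \cite{Sun} assume that an integral of $f$, or of a function of $f$, converges on the whole half-line. So do the extension of Karafyllis and Chaillet \cite[Lemma 3]{KC}, who relax uniform continuity, and the quantitative $L^p$ lemma of Freund and Pischke \cite[Lemma 2.4]{FP}. When a primitive of $f$ is bounded, sharp estimates are available as inequalities of Landau type; see Babenko, Babenko and Kovalenko \cite[Corollary 2 and Section 7]{BBK} for general moduli, and \cite{BK} for time-dependent bounds. We know of no earlier two-sided estimate for general tolerances.

The upper bound in Theorem \ref{T1} combines chains with the averaging argument of \cite[Lemma 2]{FW}. The main point is the lower bound, which says that no other way of combining windows gains more than a constant factor. It rests on McShane's extension formula \cite{McShane} and on Steklov means. We separate the two parts into lemmas.

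\begin{lem}\label{L2}
Every $f\in\B(\eps,\omega)$ satisfies $|\int_x^yf(\tau)\dd\tau|\le d(x,y)$ and $|f(t)|\le\rho(t)$. This holds even if $\eps$ is not monotone.
\end{lem}

\begin{proof}
The first inequality follows by splitting the integral along a chain. For $t\le x<y$ it gives
$$(y-x)|f(t)|\le\Bigl|\int_x^yf(\tau)\dd\tau\Bigr|+\int_x^y|f(t)-f(\tau)|\dd\tau\le d(x,y)+\int_x^y\omega(\tau-t)\dd\tau,$$
and we take the infimum.
\end{proof}

The choice $\eps(t,h)=S(t)$ yields $|f(t)|\le h^{-1}\bigl(S(t)+\int_0^h\omega(\tau)\dd\tau\bigr)$ for all $h>0$. With $h=S(t)^{1/2}$ and $h=S(t)^{1/(1+\alpha)}$ this contains both estimates in \eqref{FW}.

\begin{lem}\label{L3}
Let $\eps$ be a tolerance, $t\ge0$ and $b,\delta>0$. Suppose that $d(x,y)\ge b|x-y|$ for all $x,y\in[t,t+\delta]$. Then there is $f\colon[0,\infty)\to\R$ with $f(t)=b$ such that, for all $s\ge0$ and $h>0$,
$$|I_hf(s)|\le\eps(s,h)\quad\text{and}\quad|f(s+h)-f(s)|\le\min\{8bh/\delta,\,4b\}.$$
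\end{lem}

\begin{proof}
The function $d$ is symmetric and satisfies the triangle inequality. Shifting a chain to the right does not increase its cost, so
\begin{equation}\label{shift}
d(x+u,y+u)\le d(x,y)\qquad(u\ge0).
\end{equation}
For $x\ge0$ define
$$G_0(x)=\min\Bigl\{b\delta,\ \inf_{z\in[t,t+\delta]}\bigl(b(z-t)+d(z,x)\bigr)\Bigr\}.$$
Then $0\le G_0\le b\delta$ and $|G_0(x)-G_0(y)|\le d(x,y)$. By hypothesis, $G_0(x)=b(x-t)$ on $[t,t+\delta]$.

Since $\eps$ is arbitrary, $G_0$ need not be measurable. We therefore pass to
$$G(x)=\limsup_{u\downarrow0}G_0(x+u).$$
If $G(x)<c$, then $G<c$ on some interval $[x,x+\eta)$. Hence $\{G<c\}$ is the union of an open and a countable set, and $G$ is Borel measurable. We still have $0\le G\le b\delta$, and $G(x)=b(x-t)$ on $[t,t+\delta)$. By \eqref{shift}, also $|G(x)-G(y)|\le d(x,y)$.

Put $\ell=\delta/2$ and $F(x)=\ell^{-2}\int_0^\ell\int_0^\ell G(x+u+v)\dd u\dd v$. This function is continuously differentiable, with
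$$f(x):=F'(x)=\frac1{\ell^2}\int_0^\ell\bigl(G(x+\ell+u)-G(x+u)\bigr)\dd u.$$
Thus $f(t)=b$ and $|f|\le b\delta/\ell=2b$. Further, $f$ is locally absolutely continuous, and almost everywhere
$$|f'(x)|=\ell^{-2}|G(x+2\ell)-2G(x+\ell)+G(x)|\le2b\delta/\ell^2=8b/\delta.$$
Finally, \eqref{shift} gives $|I_hf(s)|=|F(s+h)-F(s)|\le d(s,s+h)\le\eps(s,h)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
The upper bound is Lemma \ref{L2}. For the lower bound it is enough to find a real function and to multiply it by a unit vector of $E$. We may assume that $b:=\rho(t)/2>0$. By \eqref{rho},
\begin{equation}\label{low}
d(x,y)\ge b(y-x)\quad\text{whenever }t\le x<y\text{ and }\omega(y-t)\le b.
\end{equation}
If $\omega<b$ everywhere, then $\eps(s,h)\ge d(s+t,s+t+h)\ge bh$ for all $s$ and $h$, so the constant function $b$ belongs to $\B(\eps,\omega)$. Otherwise choose $\delta>0$ with $\omega(\delta)=b$. By \eqref{low}, Lemma \ref{L3} applies and provides a function $f$. For $h\ge\delta/2$ we have $b\le2\omega(h)$. For $h<\delta/2$ we have $b\le\lceil\delta/h\rceil\,\omega(h)\le\frac{3\delta}{2h}\omega(h)$. In both cases $\min\{8bh/\delta,4b\}\le12\omega(h)$. Hence $f/12\in\B(\eps,\omega)$, and its value at $t$ is $\rho(t)/24$.

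In the last assertion only the necessity of $\rho=O(\psi)$ needs proof. The set $\B(\eps,\omega)$ is absolutely convex and pointwise bounded. Being equicontinuous, it is also closed under pointwise limits. Its span is therefore a Banach space with unit ball $\B(\eps,\omega)$. If $\rho(t_n)/\psi(t_n)\to\infty$ for some $t_n\to\infty$, then the operators $f\mapsto f(t_n)/\psi(t_n)$ have unbounded norms. The uniform boundedness principle gives one $f\in\B(\eps,\omega)$ with $\sup_n|f(t_n)|/\psi(t_n)=\infty$.
\end{proof}

We record two facts for later use. Since $\omega$ is nondecreasing and $\omega(s)+\omega(h-s)\ge\omega(h)$,
\begin{equation}\label{mean}
\frac{\omega(y-t)}2\le\frac1{y-x}\int_x^y\omega(\tau-t)\dd\tau\le\omega(y-t)\qquad(t\le x<y).
\end{equation}
Next, let $h=\sum_i\pm h_i>0$ be a finite signed sum of positive numbers. Taking the positive steps first, we obtain a chain from $t$ to $t+h$ inside $[t,\infty)$. Therefore
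\begin{equation}\label{updown}
d(t,t+h)\le\sum_i\eps(t,h_i).
\end{equation}

We can now say exactly which tolerances can replace the convergent integral in Barb\u{a}lat's Lemma. For $h>0$ put
$$\eps_\infty(h)=\lim_{t\to\infty}\eps(t,h),\qquad\hat\eps(h)=\inf\Bigl\{\sum_i\eps_\infty(h_i)\;\Big|\;h=\sum_i\pm h_i\Bigr\}.$$

\begin{thm}\label{T4}
Let $\eps$ be a tolerance and $\omega\not\equiv0$ a modulus. The following are equivalent.
\begin{itemize}
\item[(i)] Every $f\in\B(\eps,\omega)$ tends to zero at infinity.
\item[(ii)] $\rho(t)\to0$ for $t\to\infty$.
\item[(iii)] $\liminf_{h\downarrow0}\hat\eps(h)/h=0$.
\end{itemize}
\end{thm}

\begin{proof}
By \eqref{mean} and \eqref{updown}, $\limsup_{t\to\infty}\rho(t)\le\hat\eps(h)/h+\omega(h)$ for all $h>0$. So (iii) implies (ii), and (ii) implies (i) by Theorem \ref{T1}.

Suppose that (iii) fails, say $\hat\eps(h)\ge bh$ on $(0,\delta]$ with $b,\delta>0$. Regard $\eps_\infty$ as a tolerance that does not depend on $t$. It suffices to find a member of $\B(\eps_\infty,\omega)\subseteq\B(\eps,\omega)$ that does not tend to zero. Note that $\omega(h)\ge\frac12\omega(1)\min\{h,1\}>0$.

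Assume first that $\hat\eps\ge c>0$ on some half-line $[L,\infty)$ with $L>0$. As $\hat\eps$ is subadditive, we get $\hat\eps(h)\ge c/\lceil L/\delta\rceil$ for $h\ge\delta$. Thus $\hat\eps(h)\ge c'\min\{h,1\}$ for all $h$, with $c'>0$. Since $\eps_\infty\ge\hat\eps$, the cosine times a small nonzero vector is the required function.

Otherwise there are $x_n\to\infty$ with $\hat\eps(x_n)\to0$. For the tolerance $\eps_\infty$ we have $d(s,s+h)=\hat\eps(h)$ by \eqref{updown}, and hence $\rho(0)\ge\min\{b,\omega(\delta)/2\}>0$ by \eqref{mean}. Theorem \ref{T1} gives $f\in\B(\eps_\infty,\omega)$ with $f(0)\ne0$. Choose $\eta>0$ with $I_\eta f(0)\ne0$. By Lemma \ref{L2},
$$|I_\eta f(x_n)-I_\eta f(0)|=|I_{x_n}f(\eta)-I_{x_n}f(0)|\le2\hat\eps(x_n)\to0.$$
So $I_\eta f$ does not tend to zero, and neither does $f$.
\end{proof}

Condition (iii) holds, for instance, if $\eps_\infty$ vanishes at two incommensurable lengths. For scalar functions, convergence in this special case also follows from Wiener's Tauberian theorem \cite{Wiener}, though without a rate. The function $1/\log(2+t)$ shows that this case already goes beyond convergent integrals and beyond $L^p$ with $p<\infty$.

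\section{Window integrals in Lebesgue spaces}\label{S2}

Farkas and Wegner \cite[Theorem 5 and Corollary 9]{FW} also proved, with a rate, that $f\in L^p$ and $f'\in L^q$ imply $f(t)\to0$ if $1\le p<\infty$ and $1<q\le\infty$. Under these hypotheses the sharp estimate is an inequality of Sz.-Nagy \cite{Nagy}. In this section we require only that finitely many window integrals lie in $L^p$, and we determine the order of the best estimate under this weaker assumption.

Let $k\ge2$ and $\theta\in(0,\infty)^k$, and let $|n|$ denote the $\ell^1$-norm on $\R^k$. We call $\theta$ \emph{badly approximable} if, for some $c_0>0$,
\begin{equation}\label{BA}
|n\cdot\theta|\ge c_0|n|^{1-k}\qquad(n\in\Z^k\setminus\{0\}).
\end{equation}
An example is $\theta_i=2^{(i-1)/k}$, because then $n\cdot\theta$ is a nonzero algebraic integer of degree at most $k$ whose conjugates are $O(|n|)$. We write $A\asymp B$ if $A/B$ lies between two positive constants. In this section $\theta$ is badly approximable, functions are real, and constants may depend on $\theta$, $p$ and $q$. The pigeonhole principle, applied to the numbers $n\cdot\theta$ with $n\in\{0,\dots,r\}^k$, and \eqref{BA} show that
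\begin{equation}\label{Dir}
\text{for each integer $r\ge1$ there is $n\in\Z^k$ with $|n|\le kr$ and $n\cdot\theta\asymp r^{1-k}$.}
\end{equation}

Let $\Phi(\sigma)$ be the supremum of $|f(0)|$ over all locally absolutely continuous $f$ on $[0,\infty)$ with
$$\|f'\|_q\le1\quad\text{and}\quad\|I_{\theta_i}f\|_p\le\sigma\quad(i=1,\dots,k).$$

\begin{thm}\label{T5}
Let $k\ge2$, let $\theta$ be badly approximable, and let $1\le p\le\infty$ and $1<q\le\infty$. Put $D=1-k/p-(k+1)/q$ and
$$\gamma=\frac{1-1/q}{2+1/p-1/q}\quad\text{if }D\le0,\qquad\gamma=\frac{k-1+1/q}{2k-1-1/p+1/q}\quad\text{if }D\ge0.$$
Then, for $0<\sigma\le1$,
$$\Phi(\sigma)\asymp\begin{cases}\sigma^\gamma,&D\ne0,\\ \sigma^\gamma\bigl(\log(2/\sigma)\bigr)^{\kappa},&D=0.\end{cases}$$
Here $\kappa=1-\gamma/p-(1-\gamma)\nu$, where $\nu=1/q$ if $q<\infty$ and $\nu=1$ if $q=\infty$.
\end{thm}

Each of the two bounds needs a lemma. The first telescopes averages whose two scales change at different speeds, as in the proofs of anisotropic embedding theorems \cite{BIN}.

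For measurable $u$ and $m>0$ let $u^{**}(m)$ be the supremum of $m^{-1}\int_U|u|$ over all sets $U$ of measure at most $m$. This function is nonincreasing, and $m^{1/s}u^{**}(m)\le\|u\|_s$ for $1\le s\le\infty$. If $(m_j)$ is an increasing geometric sequence and $1<s\le\infty$, then Hardy's inequality $\|u^{**}\|_s\le C\|u\|_s$ gives
\begin{equation}\label{Hardy}
\bigl\|\bigl(m_j^{1/s}u^{**}(m_j)\bigr)_j\bigr\|_{\ell^s}\le C\|u\|_s,
\end{equation}
where $C$ depends only on $s$ and on the ratio of the sequence.

\begin{lem}\label{L6}
Let $b>1-k$ and $0<h_0\le1$. Put $r_j=2^j$, $h_j=2^{bj}h_0$ and $m_j=h_jr_j^k$, and let $J$ be the largest integer with $h_Jr_J^{k-1}\le1$. For locally absolutely continuous $f$ and $g=\max_i|I_{\theta_i}f|$ we have
$$|f(0)|\le C\sum_{j=0}^J(A_j+B_j),\qquad A_j=\frac{r_j}{h_j}\,g^{**}(m_j),\quad B_j=h_j\,(f')^{**}(m_j),$$
where $C$ depends only on $\theta$ and $b$. If $b=0$, the terms $B_j$ with $0<j<J$ can be omitted.
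\end{lem}

\begin{proof}
Let $Q_r=\{0,\dots,r-1\}^k$, and let $K\ge1$ be a sufficiently large constant depending on $\theta$ and $b$. By \eqref{BA}, the points $n\cdot\theta$ with $n\in Q_r$ are at least $c_0(kr)^{1-k}$ apart. If $hr^{k-1}\le K$, the intervals $n\cdot\theta+[0,Kh]$ thus have bounded overlap, and their union has measure at most $Khr^k$. In this case
\begin{equation}\label{overlap}
r^{-k}\sum_{n\in Q_r}\int_0^{Kh}|u(v+n\cdot\theta+s)|\dd s\le Ch\,u^{**}(hr^k)\qquad(v\ge0).
\end{equation}
Fix a smooth probability density $\varphi$ supported in $[0,1]$, put $\varphi_h(s)=\varphi(s/h)/h$, and define
$$P_{r,h}(v)=r^{-k}\sum_{n\in Q_r}\int_0^hf(v+n\cdot\theta+s)\varphi_h(s)\dd s.$$

\emph{Changing $h$.} Two averages of $f$ over the same interval differ by at most the integral of $|f'|$ over that interval. Together with \eqref{overlap} this gives
$$|f(0)-P_{1,h_0}(0)|\le B_0,\qquad|P_{r_{j+1},h_{j+1}}(0)-P_{r_{j+1},h_j}(0)|\le CB_j\quad(j<J).$$
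The last difference is zero if $b=0$.

\emph{Changing $r$.} Let $r=r_j$ and $h=h_j$ with $j<J$. Since $(I_{\theta_i}f)'=f(\cdot+\theta_i)-f$ and $|\varphi_h'|\le Ch^{-2}$, integration by parts and \eqref{overlap} give
$$|P_{r,h}(v+\theta_i)-P_{r,h}(v)|\le Ch^{-1}g^{**}(m_j)\qquad(v\ge0).$$
Now $P_{2r,h}(0)$ is the mean of the numbers $P_{r,h}(r\,e\cdot\theta)$ with $e\in\{0,1\}^k$. Each point $r\,e\cdot\theta$ is reached from $0$ in at most $kr$ steps of the lengths $\theta_i$. Hence
$$|P_{r_{j+1},h_j}(0)-P_{r_j,h_j}(0)|\le CA_j.$$

\emph{The last average.} Let $r=r_J$ and $h=h_J$, so that $h\asymp r^{1-k}$. By \eqref{Dir} there is $\eta=n'\cdot\theta\asymp h$ with $|n'|\le kr$. Consider
$$P=\frac1\eta\int_0^\eta P_{r,h}(v)\dd v=\frac{r^{-k}}\eta\sum_{n\in Q_r}\int_0^hI_\eta f(n\cdot\theta+s)\varphi_h(s)\dd s.$$
Comparing averages over the intervals $n\cdot\theta+[0,h+\eta]$, we get $|P_{r,h}(0)-P|\le CB_J$. Ordering the steps as for \eqref{updown}, we write $I_\eta f(x)$ as a signed sum of $|n'|$ terms $I_{\theta_i}f(x+v)$, where the shifts $v\ge0$ do not depend on $x$. So \eqref{overlap} gives $|P|\le C|n'|\eta^{-1}g^{**}(m_J)\le CA_J$. The lemma follows by adding these estimates.
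\end{proof}

For the lower bound fix a smooth function $\chi$ supported in $[-1,1]$ with $\chi(x)=x$ for $|x|\le1/2$. Let $w(z)=\min\{1,(2-2|z|)_+\}$ for $z\in\R^k$, let $c_1=4^{-k}c_0$, and define
$$F_{r,h}(x)=h\sum_{n\in\Z^k}w(n/r)\,\chi\Bigl(\frac{x-n\cdot\theta}h\Bigr),\qquad f_{r,h}=F_{r,h}'\big|_{[0,\infty)}.$$

\begin{lem}\label{L7}
Let $r\ge1$ be an integer and $0<h\le c_1r^{1-k}$. The intervals $n\cdot\theta+[-h,h]$ with $|n|\le r+1$ are disjoint, and
$$f_{r,h}(0)=1,\qquad\|I_{\theta_i}f_{r,h}\|_p\le C\frac hr(hr^k)^{1/p},\qquad\|f_{r,h}'\|_q\le\frac Ch(hr^k)^{1/q}.$$
Moreover, $I_{\theta_i}f_{r,h}$ vanishes outside those intervals for which $r/2-1<|n|<r+1$, and $f_{r,h}'(x)=0$ unless $h/2\le|x-n\cdot\theta|\le h$ for some $n$ with $|n|\le r$.
\end{lem}

\begin{proof}
The centres of the intervals are at least $c_0(4r)^{1-k}\ge4h$ apart. The claims about $f_{r,h}(0)$ and $f_{r,h}'$ follow, because the sum has $O(r^k)$ nonzero terms. If $e_i$ is the $i$th unit vector, then
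$$I_{\theta_i}f_{r,h}(x)=h\sum_n\bigl(w((n+e_i)/r)-w(n/r)\bigr)\chi\Bigl(\frac{x-n\cdot\theta}h\Bigr).$$
The coefficients have modulus at most $2/r$ and vanish unless $r/2-1<|n|<r+1$. This proves the remaining claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T5}]
The function $\Phi$ is nondecreasing and $\Phi(\sigma)/\sigma$ is nonincreasing. It is therefore enough to prove the upper bound for small $\sigma$, and the lower bound along a null sequence whose consecutive terms are comparable. Put
$$\Gamma=2+\frac1p-\frac1q,\qquad\Lambda=2k-1-\frac1p+\frac1q,\qquad b=\frac{1-k/p+k/q}\Gamma,$$
and let $\gamma_1=(1-1/q)/\Gamma$ and $\gamma_2=(k-1+1/q)/\Lambda$. Direct computation gives
$$b+k-1=\frac\Lambda\Gamma>0,\qquad\gamma_1-\gamma_2=\frac D{\Gamma\Lambda},$$
$$1-\frac kp-b\Bigl(1+\frac1p\Bigr)=b\Bigl(1-\frac1q\Bigr)-\frac kq=\frac D\Gamma.$$
In the notation of Lemma \ref{L6} we thus have $2^J\asymp h_0^{-\Gamma/\Lambda}$ and
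\begin{equation}\label{scales}
r_jh_j^{-1}m_j^{-1/p}=2^{jD/\Gamma}h_0^{-1-1/p},\qquad h_jm_j^{-1/q}=2^{jD/\Gamma}h_0^{1-1/q}.
\end{equation}

\emph{Upper bound.} Let $f$ be admissible for $\Phi(\sigma)$, so that $\|g\|_p\le k\sigma$. If $D\ne0$, take $h_0=\sigma^{1/\Gamma}$. Lemma \ref{L6} and \eqref{scales} give
$$|f(0)|\le C\sigma^{\gamma_1}\sum_{j=0}^J2^{jD/\Gamma}.$$
This is at most $C\sigma^{\gamma_1}$ if $D<0$, and at most $C\sigma^{\gamma_1-D/(\Gamma\Lambda)}=C\sigma^{\gamma_2}$ if $D>0$.

If $D=0$, then $p\ge k>1$. Moreover, $b>0$ if $q<\infty$ and $b=0$ if $q=\infty$. We apply H\"older's inequality and \eqref{Hardy} to the sums in Lemma \ref{L6}. For $q=\infty$ we keep only $B_0$ and $B_J$. This gives
$$|f(0)|\le C\sigma h_0^{-1-1/p}(J+1)^{1-1/p}+Ch_0^{1-1/q}(J+1)^{1-\nu}.$$
Let $L=\log(2/\sigma)$ and choose $h_0^\Gamma=\sigma L^{\nu-1/p}$. For small $\sigma$ we have $h_0\le1$ and $J+1\le CL$, and both terms are at most $C\sigma^\gamma L^\kappa$.

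\emph{Lower bound.} Divide $f_{r,h}$ by the bound for $\|f_{r,h}'\|_q$ in Lemma \ref{L7}. With $r=1$ and small $h$ this gives $\Phi(Ch^\Gamma)\ge ch^{1-1/q}$. With $h=c_1r^{1-k}$ it gives $\Phi(Cr^{-\Lambda})\ge cr^{-(k-1+1/q)}$. Hence $\Phi(\sigma)\ge c\sigma^{\gamma_1}$ and $\Phi(\sigma)\ge c\sigma^{\gamma_2}$, which settles the case $D\ne0$.

Let $D=0$. Now let $J\ge1$ be an arbitrary integer, choose $h_0$ such that $h_Jr_J^{k-1}=c_1$, and put
$$f=\sum_{j=0}^Jf_{r_j,h_j}.$$
Lemma \ref{L7} applies to every term, so $f(0)=J+1$. Since $b\ge0$, all intervals involved lie in the disjoint intervals $n\cdot\theta+[-h_J,h_J]$ with $|n|\le r_J+1$. Each $n$ satisfies $r_j/2-1<|n|<r_j+1$ for boundedly many $j$. Thus the supports of the functions $I_{\theta_i}f_{r_j,h_j}$, $0\le j\le J$, have bounded overlap. If $q<\infty$, then $h_j$ increases geometrically, and the supports of the functions $f_{r_j,h_j}'$ have bounded overlap too. If $q=\infty$, we use the triangle inequality for $f'$ instead. By \eqref{scales},
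$$\|I_{\theta_i}f\|_p\le C(J+1)^{1/p}h_0^{1+1/p},\qquad\|f'\|_q\le C(J+1)^\nu h_0^{1/q-1}.$$
With $\sigma_J=(J+1)^{1/p-\nu}h_0^\Gamma$ we obtain
$$\Phi(C\sigma_J)\ge c(J+1)^{1-\nu}h_0^{1-1/q}=c\,\sigma_J^\gamma(J+1)^\kappa.$$
Since $h_0^\Gamma\asymp2^{-J\Lambda}$, we have $\sigma_J\to0$, $\sigma_{J+1}\asymp\sigma_J$, and $\log(2/\sigma_J)\asymp J+1$ for large $J$. This completes the proof.
\end{proof}

By translation and scaling, $\|f'\|_q\le M$ with $M>0$ implies
\begin{equation}\label{tail}
|f(t)|\le M\,\Phi\Bigl(M^{-1}\max_i\|I_{\theta_i}f\|_{L^p(t,\infty)}\Bigr).
\end{equation}
If $p<\infty$ and the $k$ window integrals lie in $L^p$, the right-hand side tends to zero. As $\|I_hf\|_p\le h\|f\|_p$, this contains \cite[Theorem 5]{FW}. For $q=\infty$ the function
$$f(t)=(1+t)^{-1/p}\sin\bigl((1+t)^{1+1/p}\bigr)$$
shows that our hypothesis is strictly weaker. It has a bounded derivative and is not in $L^p$, while integration by parts gives $I_hf(t)=O(t^{-2/p})$.

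\section{Rates of convergence for finitely many windows}\label{S3}

We return to uniform bounds and evaluate \eqref{rho} for finitely many lengths $\theta_1,\dots,\theta_k>0$, where $k\ge2$, and for $\omega(h)=h^\alpha$, where $0<\alpha\le1$. That Diophantine approximation governs the inversion of moving averages is known from the statistical deconvolution of periodic signals in Gaussian noise. See Johnstone and Raimondo \cite{JR} for one window, and De Canditiis and Pensky \cite{DP} for badly approximable tuples. On the half-line a second effect appears, because a chain can move to later times, where the tolerance is smaller.

Given a nonincreasing $\sigma\colon[0,\infty)\to(0,1]$, let $\eps(t,\theta_i)=\sigma(t)$ for all $i$, and $\eps(t,h)=\infty$ for all other $h$. We write $R(t)=\sup_{f\in\B(\eps,\omega)}|f(t)|$.

\begin{thm}\label{T8}
Let $\theta\in(0,\infty)^k$ be arbitrary, and suppose that $\sigma(t+1)\ge a\sigma(t)$ for some $a>0$ and all $t\ge0$. Then, with constants depending only on $\theta$, $\alpha$ and $a$,
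$$R(t)\asymp\inf_{n\in\Z^k,\ n\cdot\theta>0}\Bigl(\frac1{n\cdot\theta}\sum_{j=0}^{|n|-1}\sigma(t+j)+(n\cdot\theta)^\alpha\Bigr).$$
\end{thm}

\begin{proof}
By Theorem \ref{T1} we may replace $R$ by $\rho$. Let $\mu=\min\{1,\theta_1,\dots,\theta_k\}$. Join $t$ to $t+n\cdot\theta$ in $|n|$ steps, taking the upward steps first. Number the upward steps from the beginning and the downward steps from the end, in both cases starting with $0$. A step with number $j$ has its left endpoint in $[t+j\mu,\infty)$. Thus
$$d(t,t+n\cdot\theta)\le2\sum_{j<|n|}\sigma(t+j\mu)\le2\lceil1/\mu\rceil\sum_{j<|n|}\sigma(t+j).$$
Together with \eqref{mean} this gives the upper bound.

For the lower bound, note that the infimum in the theorem is bounded, since $\sigma\le1$. Pairs with $y>t+1$ contribute at least $1/2$ to \eqref{rho}, so we only have to consider $t\le x<y\le t+1$. A chain of finite cost from $x$ to $y$ has steps $\pm\theta_i$. It yields $n\in\Z^k$ with $n\cdot\theta=y-x$ and has at least $|n|$ steps. With $K=\lceil\max_i\theta_i\rceil$, the left endpoint of step $j=0,1,\dots$ is at most $t+1+jK$. The cost is therefore at least
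$$a\sum_{j<|n|}\sigma(t+jK)\ge\frac aK\sum_{j<|n|}\sigma(t+j).$$
By \eqref{mean}, the mean of $\omega$ in \eqref{rho} is at least $(n\cdot\theta)^\alpha/2$.
\end{proof}

For polynomial decay the two effects compete, and there is a threshold between them.

\begin{cor}\label{C9}
Let $\theta$ be badly approximable and $\sigma(t)=(1+t)^{-\beta}$ with $\beta>0$. Put $\beta_*=k+\alpha(k-1)$. Then, for $t\ge0$,
$$R(t)\asymp\begin{cases}(1+t)^{-\alpha(k-1)\beta/\beta_*},&\beta\le\beta_*,\\ (1+t)^{-\alpha(\beta-1)/(1+\alpha)},&\beta\ge\beta_*.\end{cases}$$
\end{cor}

\begin{proof}
Let $T=1+t$. The sum $\sum_{j<N}(T+j)^{-\beta}$ lies between $cT^{-\beta}\min\{N,T\}$ and $NT^{-\beta}$. If $\beta>1$, it is also at most $CT^{1-\beta}$. By \eqref{BA}, $n\cdot\theta=h$ forces $|n|\ge ch^{-1/(k-1)}$. By \eqref{Dir}, for every $h\in(0,1]$ there is $n$ with $n\cdot\theta\asymp h$ and $|n|\le Ch^{-1/(k-1)}$. So Theorem \ref{T8} gives
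$$R(t)\asymp\min\Bigl\{\inf_{0<h\le1}\bigl(T^{-\beta}h^{-k/(k-1)}+h^\alpha\bigr),\ \inf_{0<h\le1}\bigl(T^{1-\beta}h^{-1}+h^\alpha\bigr)\Bigr\}.$$
This includes the case $\beta\le1$, in which the first infimum is at most $2$ and the second is at least $1$. The first infimum has order $T^{-\alpha(k-1)\beta/\beta_*}$. For $\beta>1$ the second has order $T^{-\alpha(\beta-1)/(1+\alpha)}$, which is the smaller order exactly when $\beta>\beta_*$.
\end{proof}

The second rate is the one that \eqref{FW} gives for $S(t)\asymp t^{1-\beta}$. For $1<\beta<\beta_*$ the true decay is strictly faster, and for $\beta\le1$ there is a polynomial rate although the integral may diverge. The choice $\alpha=1$ and $\theta=(1,\sqrt2)$, together with the last assertion of Theorem \ref{T1}, gives the statement in the abstract.

Next we find, for arbitrary lengths, the exponent that replaces $\alpha/(1+\alpha)$ in \eqref{FW}. We normalize $\theta_1=1$ and write $\|N\theta\|=\max_i\operatorname{dist}(N\theta_i,\Z)$. Let $\lambda\in[1/(k-1),\infty]$ be the supremum of all $\lambda'$ such that $\|N\theta\|\le N^{-\lambda'}$ for infinitely many integers $N\ge1$.

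We use the following transference theorem; see \cite[Chapter V, Theorem XVII]{Cassels} and, for this form, \cite[Lemma 3]{BL}. There is a constant $K$, depending only on $k$, with the following property. If $X,Y>0$ and $\|N\theta\|\ge K/X$ for all integers $1\le N\le Y$, then for each $u\in\R$ there is $n\in\Z^k$ with $\max_{i\ge2}|n_i|\le X$ and $|n\cdot\theta-u|\le K/Y$.

\begin{cor}\label{C10}
Let $\theta_1=1$ and $\gamma>0$. For $f$ with modulus of continuity $h^\alpha$ put
$$\sigma_f(t)=\sup_{s\ge t}\max_i|I_{\theta_i}f(s)|.$$
If $\gamma<\alpha/(1+\alpha+\lambda)$, there is a constant $C$ such that $|f(t)|\le C\sigma_f(t)^\gamma$ for all such $f$ and all $t$ with $\sigma_f(t)\le1$. If $\gamma>\alpha/(1+\alpha+\lambda)$, there is no such constant.
\end{cor}

\begin{proof}
Let $\lambda<\lambda'<\infty$. Then $\|N\theta\|\ge cN^{-\lambda'}$ for all $N\ge1$. For $Y\ge1$ apply the transference theorem with $X=KY^{\lambda'}/c$ and $u=2K/Y$. It gives $n$ with $K/Y\le n\cdot\theta\le3K/Y$ and $|n|\le CY^{\lambda'}$. By Lemma \ref{L2} and \eqref{updown},
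$$|f(t)|\le C\bigl(\sigma_f(t)Y^{1+\lambda'}+Y^{-\alpha}\bigr).$$
Take $Y=\sigma_f(t)^{-1/(1+\alpha+\lambda')}$, or let $Y\to\infty$ if $\sigma_f(t)=0$. This proves the first assertion.

Now let $0<\lambda'<\lambda$, and let $N$ be one of the infinitely many integers with $\|N\theta\|\le N^{-\lambda'}$. The function $f(t)=(2\pi)^{-1}N^{-\alpha}\cos(2\pi Nt)$ has modulus of continuity $h^\alpha$. It has period $1/N$ and mean zero, so $\sigma_f(0)\le N^{-1-\alpha-\lambda'}$. The estimate can therefore hold only if $\gamma\le\alpha/(1+\alpha+\lambda')$.
\end{proof}

For almost all $(\theta_2,\dots,\theta_k)$ one has $\lambda=1/(k-1)$, see \cite[Section 1]{BL}. So the critical exponent for typical windows increases to the exponent of Farkas and Wegner as $k\to\infty$.

We close with a control system in which a Lyapunov functional supplies exactly two windows. It uses delayed feedback in the sense of Pyragas \cite{Pyragas}, with several delays as proposed by Ahlborn and Parlitz \cite{AP}.

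\begin{ex}
Let $\theta=(1,\sqrt2)$, and let $U\in C^2(\R)$ satisfy $U(x)\to\infty$ for $|x|\to\infty$. Let $x\in C^1[-\sqrt2,\infty)$ solve
$$\ddot x(t)+U'(x(t))=-\sum_{i=1}^2\bigl(\dot x(t)-\dot x(t-\theta_i)\bigr)\qquad(t>0).$$
The functional
$$V(t)=\frac12\dot x(t)^2+U(x(t))+\frac12\sum_{i=1}^2\int_{t-\theta_i}^t\dot x(\tau)^2\dd\tau$$
is bounded below and satisfies $\dot V(t)=-\frac12\sum_i(\dot x(t)-\dot x(t-\theta_i))^2$. Hence $x$ and $\dot x$ are bounded, and $W(t)=V(t)-\lim_{s\to\infty}V(s)$ decreases to zero. By the equation, $f=\ddot x$ is bounded, and so is $f'$ on $(\sqrt2,\infty)$. Since $I_{\theta_i}f(s)=\dot x(s+\theta_i)-\dot x(s)$, we have $\|I_{\theta_i}f\|_{L^2(t,\infty)}^2\le2W(t)$.

Here $k=p=2$ and $q=\infty$, so $D=0$, $\gamma=2/5$ and $\kappa=1/5$. For large $t$, Theorem \ref{T5} and \eqref{tail} yield
$$|\ddot x(t)|\le C\Bigl(W(t)\log\frac1{W(t)}\Bigr)^{1/5},$$
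where the right-hand side is read as $0$ if $W(t)=0$. In particular $\ddot x(t)\to0$, and the equation then gives $U'(x(t))\to0$. With the delay $1$ alone this conclusion fails, as $U(x)=2\pi^2x^2$ and $x(t)=\cos2\pi t$ show.
\end{ex}

\end{document}
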